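# A central limit theorem for Bayesian learning with an arbitrary prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boucheron and Gardy found Gaussian fluctuations in the learning curve of symmetric functions with noisy labels, and asked how general this is. We consider any Bayesian problem with independent examples in which the target is drawn from the learner's prior and the log-likelihood of one example has a bounded exponential moment. The error is measured by logarithmic loss. Conditionally on a typical target, the area under the learning curve and the log marginal likelihood are asymptotically Gaussian on the scale $\sqrt n$, possibly with zero variance. This holds at all but $O(\sqrt n\log^2 n)$ of the sample sizes up to $n$, and for the whole process in $L^2$. Examples show that some sample sizes must be excluded, and that the curve need not be Gaussian before it is integrated.

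## 1 Introduction

### From urn problems back to learning theory

A learning curve records the error of a learner against the number of examples it has seen. Statistical physics predicts the mean of this curve for large systems [17], and the predictions have been proved for Bayes-optimal single-layer networks [1]. Boucheron and Gardy [5] wanted to know how an individual run deviates from the mean. They chose symmetric Boolean functions with noisy labels, reduced the problem to balls of two types thrown into urns, and obtained Gaussian limits. Their conclusion asks how far this behavior extends to other learning problems.

In an urn model the error is a sum of nearly independent contributions, one for each urn. A perceptron or a multilayer network offers no such decomposition, since each example alters the predictions everywhere. We show that no decomposition is needed.

We assume that the target is drawn from the learner's prior, and that the examples are independent and identically distributed given the target. We also assume that the log-likelihood of one example has a bounded exponential moment, which is automatic for a fixed finite set of labels. Nothing is assumed about the dimension, the structure of the prior, or the existence of a limiting curve.

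The error is measured by logarithmic loss, as in [14]. We study the area under the learning curve, the free energy (minus the log marginal likelihood), and the regret. We center them given the target and divide by $\sqrt n$, where $n$ is the largest sample size considered. On average over the target, their conditional law approaches the Gaussian law with the same covariance, in two senses.

- **Static case.** The approximation holds jointly at any fixed number of sample sizes, outside an explicit set of $O(\sqrt n\log^2n)$ sizes at which the mean curve falls abruptly (Theorem 5.2).
- **Dynamic case.** It holds for the entire process in $L^2$, with no sample size excluded (Theorem 6.1).

The Gaussian law may be degenerate. For problems with enough symmetry, we give a criterion for the variance of the free energy to have order $n$.

Three restrictions are necessary. At least $\sqrt n$ sample sizes may be exceptional. The curve itself can have non-Gaussian fluctuations even when its mean is asymptotically linear. Finally, logarithmic loss cannot be replaced by classification error in this generality.

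### Earlier limit theorems

In fixed dimension, the free energy differs from a sum of independent variables by a logarithmic term [10, 18], which gives its central limit theorem. When the dimension grows with the sample, the difference can have order $n$, and this argument is lost.

The general results in high dimension are laws of large numbers. Barbier and Panchenko [2] prove that multioverlaps concentrate for product priors after a perturbation. Chen and Issa [8] prove that the overlap concentrates at differentiability points of the free energy in tensor models.

Central limit theorems have been obtained one family at a time. Examples are spin glasses in a field [9], the spiked Wigner model below its detection threshold [13], random 2-SAT [7], and smooth, strongly convex estimators [16]. We know of no earlier one for an arbitrary prior.

The closest proofs are those of [7] and [9]. They obtain normality by controlling two systems with correlated disorder, using an explicit description of the model. We use the same kind of reduction, but have no description of the posterior. The new step is Proposition 4.1, which shows that every Lipschitz statistic of a partially trained Bayes learner is concentrated where the mean curve does not fall abruptly. Its proof combines the optimality condition for log-optimal portfolios [4], Barron's argument for mixture predictors [3], and the Efron–Stein inequality [6].

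Section 2 recalls the urn model and Section 3 sets up the general one. Section 4 proves the concentration result. Sections 5 and 6 treat the static and dynamic cases, and Section 7 lists some open questions. Two elementary lemmas are left to the appendix.

## 2 The classical problem: background on noisy urns

Divide the inputs into $N$ equally likely classes, the urns, and give each class an independent uniform label. Each observed label is flipped with probability $\mu\in(0,1/2)$. The *balance* $b$ of an urn is the number of correct labels it has received minus the number of wrong ones. The posterior odds of its true label are $((1-\mu)/\mu)^b$.

The error is therefore an average over the urns of a function of the balance. For majority voting, studied in [5], this function depends only on the sign of $b$. Logarithmic loss gives another bounded function of $b$, and the free energy is also a sum over the urns. When the sample size is proportional to $N$, generating functions yield Gaussian limits for the voting cost at one and two times [5], and Gaussian limiting processes for more general additive costs [12].

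This model already shows that a theorem uniform over all problems cannot allow every cost. Take a single urn and $\mu=1/2-n^{-1/2}$. Majority voting mispredicts the next label with probability $\mu$, $1/2$ or $1-\mu$, according as $b$ is positive, zero or negative. Sum this cost over $n$ steps, subtract $n\mu$, and divide by $\sqrt n$. By Donsker's theorem, the limit is twice the time that a Brownian motion with drift $2$ spends below zero during $[0,1]$. This variable is bounded and not constant, so it is not Gaussian.

## 3 The general model and its cost functions

### 3.1 Learning problems

Let $Q$ be a probability law on a standard Borel space $\mathcal Z$. A *learning problem* is a prior $\Pi$ on probability densities with respect to $Q$. We fix versions for which $(f,z)\mapsto f(z)$ is measurable.

The target $f$ is drawn from $\Pi$. Given $f$, the examples $z_1,z_2,\dots$ are independent with law $fQ$, and we write $S_k=(z_1,\dots,z_k)$. The symbol $\mathbf E$ averages over everything, while $\mathbf E_f$ is conditional on $f$. We always assume that, for some $\gamma\in(0,1]$ and $K\ge1$,

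$$\mathbf E\int f^{1+\gamma}\,dQ\le K. \tag{1}$$

Constants denoted by $C$ depend only on $\gamma$ and $K$. In a *sequence of problems* indexed by $n\ge2$, the objects $\mathcal Z$, $Q$ and $\Pi$ may vary freely, but $\gamma$ and $K$ are fixed.

Condition (1) holds with $\gamma=1$ in the following cases.

- **Classification.** Let $z=(x,y)$, and let $Q$ be the product of the input law and the uniform law on labels. We may take $K$ to be the number of labels. For a Boolean concept $f^*$ with noise $\mu\in[0,1/2)$, the density is $f(x,y)=1+(1-2\mu)yf^*(x)$. The class and the prior are arbitrary, so networks of any depth and width are included.
- **Regression** with standard Gaussian noise and regression functions bounded by $a$. Here $K=e^{a^2}$.
- **Planted $r$-SAT.** Let $Q$ be the law of a clause of $r\ge2$ independent uniform literals. The law $fQ$ is $Q$ conditioned on being satisfied by a uniformly random hidden assignment. Here $K=2$ suffices.

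We call a problem *homogeneous* if a group of $Q$-preserving bijections of $\mathcal Z$ preserves $\Pi$ and acts transitively on the targets. Conditioning on $f$ then does not change the laws of the costs defined below. The urn model and planted $r$-SAT are homogeneous. So is the perceptron with Gaussian inputs and a uniform prior on the sphere or the cube.

### 3.2 The cost functions

The marginal likelihood and the predictive density are

$$Z_k=\int\prod_{j\le k}g(z_j)\,\Pi(dg),\qquad p_k(z)=\mathbf E[f(z)\mid S_k].$$

They satisfy $Z_k=Z_{k-1}\,p_{k-1}(z_k)$. On null samples where Bayes' formula is undefined, we put $p_k=1$. The *learning curve* and its mean are

$$\epsilon_k=\int f\log\frac f{p_k}\,dQ,\qquad \bar\epsilon_k=\mathbf E\,\epsilon_k .$$

The *area*, the *free energy* and the *regret* are

$$A_k=\sum_{j=0}^{k-1}\epsilon_j,\qquad F_k=-\log Z_k,\qquad R_k=F_k+\sum_{j=1}^k\log f(z_j).$$

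Our object of study is the vector

$$X_k=n^{-1/2}\big(A_k-\mathbf E_fA_k,\ F_k-\mathbf E_fF_k,\ R_k-\mathbf E_fR_k\big),\qquad 1\le k\le n.$$

We shall use three basic facts. First, any density $h$ computed from $S_k$ satisfies

$$\mathbf E\int f\log\frac fh\,dQ=\bar\epsilon_k+\mathbf E\int p_k\log\frac{p_k}h\,dQ\ \ge\ \bar\epsilon_k. \tag{2}$$

Hence $\bar\epsilon_k$ is nonincreasing. Taking $h=1$ and using (1) gives $\bar\epsilon_0\le\gamma^{-1}\log K$.

Second, let $z$ be a fresh example. Its density is $f$ given the target, and $p_k$ given $S_k$. Thus for $g=f$ or $g=p_k$, Jensen's inequality and (1) give

$$\mathbf E\,g(z)^{-1}\le1,\qquad \mathbf E\,g(z)^\gamma\le K,\qquad \mathbf E\,e^{\gamma|\log g(z)|}\le K+1. \tag{3}$$

Third, for $k\le l$ the variable $\Delta=\log(p_l(z)/p_k(z))$ has mean $\bar\epsilon_k-\bar\epsilon_l$ and satisfies $\mathbf Ee^{-\Delta}\le1$. By (3) and Cauchy–Schwarz, $\mathbf Ee^{\gamma\Delta/2}\le K$. Lemma 8.1 gives

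$$\mathbf E\log^2\frac{p_l(z)}{p_k(z)}\le C(\bar\epsilon_k-\bar\epsilon_l)^{1/2}. \tag{4}$$

### 3.3 What does one example contribute?

Let $\mathcal F_j=\sigma(f,S_j)$. For a function $g$ on $\mathcal Z$, write $g^\circ=g-\int gf\,dQ$ and $V_f(g)=\int (g^\circ)^2f\,dQ$. For $j\le k$, define

$$G_{j,k}(z)=\mathbf E[\log p_{k-1}(z)\mid\mathcal F_{j-1}].$$

Since $Z_k$ is symmetric in the examples, we may treat $z_j$ as the last of them. Then $F_k$ is a term free of $z_j$, minus the logarithm of the predictive density at $z_j$ computed from the other $k-1$ examples. Therefore

$$\mathbf E[F_k\mid\mathcal F_j]-\mathbf E[F_k\mid\mathcal F_{j-1}]=-G_{j,k}^\circ(z_j).$$

Also $R_k-A_k=\sum_{j\le k}(\log f-\log p_{j-1})^\circ(z_j)$, and $\log p_{j-1}=G_{j,j}$. We obtain the decomposition into martingale differences

$$\sqrt n\,X_k=\sum_{j=1}^k\big(G_{j,j}-G_{j,k},\ -G_{j,k},\ \log f-G_{j,k}\big)^\circ(z_j). \tag{5}$$

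By (3), these differences have bounded third moments. In particular, $\mathbf E|X_k|^2\le C$. The main task is to show that their conditional variances are nearly determined by $f$.

## 4 Concentration of a partially trained learner

### 4.1 Rules and their statistics

Fix $j,w\in\{1,\dots,n\}$ and a probability $\rho$ on $\{j,\dots,n\}$. The fall of the mean curve over a window of length $2w$ is

$$d_k=\bar\epsilon_{k-1}-\bar\epsilon_{k-1+2w},\qquad\text{so that}\qquad \sum_{k\ge1}d_k\le2w\bar\epsilon_0\le Cw. \tag{6}$$

A *rule* $H$ assigns a density $H(B,\cdot)$ to each finite sample $B$, in a jointly measurable way. Let $P_f$ be the law of $(B,z)$ obtained by drawing $k$ from $\rho$, then a sample $B$ of $k-j$ examples from $fQ$, then one more example $z$. The loss of a rule is

$$L(H,f)=\int\log\frac{f(z)}{H(B,z)}\,dP_f\ \in[0,\infty].$$

After seeing $S_{j-1}$, the Bayes learner holds the rule $H^*$ that maps $B$ to the predictive density given $S_{j-1}$ and $B$. Its loss $L^*=L(H^*,f)$ is square integrable by (3), and has mean $\sum_k\rho_k\bar\epsilon_{k-1}$.

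Let $[\,\cdot\,]_u$ denote truncation to $[-u,u]$, where $u\ge1$. A *Lipschitz statistic* is a function

$$\Phi(H,f)=\phi_f([\log H]_u),$$

where $\phi_f$ is $1$-Lipschitz on $L^2(P_f)$. We require $\Phi$ to be jointly measurable in $f$ and in any parameter on which $H$ depends measurably. Put $\Phi^*=\Phi(H^*,f)$.

**Proposition 4.1** *Let $\eta_\rho=\sum_k\rho_kd_k+n\log n/w^2$. Then*

$$\mathbf E|L^*-\mathbf E_fL^*|\le C\eta_\rho, \tag{7}$$

*and every Lipschitz statistic satisfies*

$$\mathbf E|\Phi^*-\mathbf E_f\Phi^*|\le C\sqrt{u\,\eta_\rho}. \tag{8}$$

To prove this, we add a small multiple of $\Phi$ to the loss and let the learner spread its bets over many rules. The best such bet does little better than $H^*$, and its payoff depends weakly on each example.

### 4.2 Mixtures of rules

An *$l$-mixture* is a finite family of rules $H_m$ with weights $q_m\ge0$ summing to $1$. Both the rules and the weights may depend measurably on $S_l$.

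**Lemma 4.2** *Every $(j-1+w)$-mixture satisfies*

$$-\mathbf E\log\sum_mq_me^{-wL(H_m,f)}\ \ge\ w\sum_k\rho_k\,\bar\epsilon_{k-1+2w}.$$

*Proof.* Draw $k$ and $B$ as above, and then $w$ further examples $z'_1,\dots,z'_w$. Consider the joint density

$$h(z'_1,\dots,z'_w)=\sum_mq_m\prod_{i\le w}H_m(B,z'_i).$$

Factor it into $w$ successive conditional densities. Each is computed from at most $k-1+2w$ examples. By (2),

$$\mathbf E\log\frac{\prod_if(z'_i)}{h(z'_1,\dots,z'_w)}\ge w\sum_k\rho_k\,\bar\epsilon_{k-1+2w}.$$

The logarithm on the left equals

$$-\log\sum_mq_m\exp\Big(-\sum_i\log\frac{f(z'_i)}{H_m(B,z'_i)}\Big).$$

Condition on $f$ and $S_{j-1+w}$. Dropping the terms with $L(H_m,f)=\infty$ only increases this expression. The map $x\mapsto-\log\sum q_me^{-x_m}$ is concave, so the conditional mean is at most $-\log\sum q_me^{-wL(H_m,f)}$. ∎

### 4.3 The log-optimal mixture

**Lemma 4.3** *Let $\Lambda(H,f)\in[0,\infty]$ be a loss, measurable in the sense above, such that $\Lambda^*=\Lambda(H^*,f)$ is square integrable. Put $\beta=w/2$. Suppose that, for some $\Gamma\ge0$, every $(j-1+w)$-mixture satisfies*

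$$-\mathbf E\log\sum_mq_me^{-\beta\Lambda(H_m,f)}\ \ge\ \beta(\mathbf E\Lambda^*-\Gamma). \tag{9}$$

*Then*

$$\mathbf E|\Lambda^*-\mathbf E_f\Lambda^*|\le4\Gamma+C\,\frac{n\log n}{w^2}.$$

*Proof.* **The optimum.** For $j-1\le l\le j-1+w$, let $\mathcal W_l$ be the closure in $L^2$ of the set of payoffs $\sum q_me^{-\beta\Lambda(H_m,f)}$ of $l$-mixtures. Its elements are functions of $(f,S_l)$ with values in $[0,1]$. The sets $\mathcal W_l$ are convex and weakly compact. They increase with $l$, and they contain $W^*=e^{-\beta\Lambda^*}$.

The functional $-\mathbf E\log W$ is convex. It is lower semicontinuous by Fatou's lemma, and finite at $W^*$. It therefore has a minimizer $W_l$ on $\mathcal W_l$, which is unique by strict convexity. Permutations of the examples preserve $\mathcal W_l$ and the functional, so $W_l$ is symmetric in $z_1,\dots,z_l$.

For $W\in\mathcal W_l$ and $0<\theta<1$, optimality gives $\mathbf E\log(1-\theta+\theta W/W_l)\le0$. Divide by $\theta$ and let $\theta\downarrow0$. Fatou's lemma yields

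$$\mathbf E[W/W_l]\le1\qquad(W\in\mathcal W_l). \tag{10}$$

Hypothesis (9) extends to the closure. Indeed, suppose that payoffs $W^{(i)}$ converge almost surely to $W$. Apply (9) to $(1-\theta)W^{(i)}+\theta W^*$, whose logarithm lies between $\log\theta-\beta\Lambda^*$ and $0$. Use dominated convergence, and then let $\theta\downarrow0$.

Put $J_l=\log W_l$. We have shown that $\mathbf EJ_l$ is nondecreasing in $l$ and that

$$0\le\mathbf E(J_l+\beta\Lambda^*)\le\beta\Gamma. \tag{11}$$

With $W=W^*$, inequality (10) reads $\mathbf Ee^{-(J_l+\beta\Lambda^*)}\le1$. Together with $J_l\le0$, this shows that $J_l$ is square integrable. Since $|y|\le y+e^{-y}$ for all real $y$, it also gives

$$\mathbf E|J_l+\beta\Lambda^*|\le\beta\Gamma+1. \tag{12}$$

**The effect of one example.** By (11), there is an $l\in\{j,\dots,j-1+w\}$ for which $\Delta=J_l-J_{l-1}$ has mean at most $\beta\Gamma/w$. Taking $W=W_{l-1}$ in (10) gives $\mathbf Ee^{-\Delta}\le1$.

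For the upper tail, let $W$ be the payoff of an $l$-mixture. Replacing $z_l$ by any fixed point $z$ gives the payoff $W^z$ of an $(l-1)$-mixture. By (10) at $l-1$,

$$\mathbf E\frac{W}{f(z_l)\,W_{l-1}}\le\int\mathbf E\frac{W^z}{W_{l-1}}\,Q(dz)\le1.$$

Fatou's lemma extends this bound to $W=W_l$, so $\mathbf E[e^\Delta/f(z_l)]\le1$. By Cauchy–Schwarz and (3),

$$\mathbf Ee^{\gamma\Delta/2}\le\Big(\mathbf E\big(e^\Delta/f(z_l)\big)^\gamma\Big)^{1/2}\big(\mathbf Ef(z_l)^\gamma\big)^{1/2}\le K.$$

Lemma 8.1, with a threshold of order $\log n$, now gives

$$\mathbf E\Delta^2\le C\,\frac{\beta\Gamma\log n}w+\frac1n .$$

**Concentration.** Let $Y$ be a square integrable function of independent variables. The Efron–Stein inequality [6] states that $\operatorname{Var}Y\le\sum_i\mathbf E(Y-Y_i)^2$ whenever $Y_i$ does not depend on the $i$-th variable.

Apply it to $J_l$ given $f$, with $Y_i$ equal to $J_{l-1}$ evaluated on the sample without $z_i$. By symmetry, each difference has the law of $\Delta$. As $l\le2n$,

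$$\mathbf E|J_l-\mathbf E_fJ_l|\le(2n\,\mathbf E\Delta^2)^{1/2}\le\beta\Gamma+C\,\frac{n\log n}w .$$

Combined with (12), this puts $\Lambda^*$ within $2\Gamma+Cn\log n/w^2$, in $L^1$, of a function of $f$. Replacing that function by $\mathbf E_f\Lambda^*$ at most doubles the distance. ∎

### 4.4 Proof of Proposition 4.1

Adding a function of $f$ to $\Phi$ does not affect (8). We may thus assume $\phi_f(0)=u$, so that $0\le\Phi\le2u$. For $\tau\ge0$ we check (9) with $\Lambda=L+\tau\Phi$.

Let $H$ be a rule of finite loss, and let $\widetilde H=(H+H^*)/2$. Then

$$2L(\widetilde H,f)=L(H,f)+L^*-2\int\log\cosh\Big(\frac12\log\frac H{H^*}\Big)dP_f .$$

Let $\delta$ be the $L^2(P_f)$ norm of $[\log H]_u-[\log H^*]_u$. In absolute value, this difference is at most $2u$ and at most $|\log(H/H^*)|$.

Integrating the bound $\tanh x\ge x/(1+x)$ for $x\ge0$ gives $\log\cosh x\ge x^2/(2+2|x|)$. Hence the integral above is at least $\delta^2/(16u)$. On the other hand,

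$$\tau\Phi(H,f)\ge\tau\Phi^*-\tau\delta\ge\tau\Phi^*-\frac{\delta^2}{8u}-2u\tau^2 .$$

The terms in $\delta^2$ cancel, and we get

$$\Lambda(H,f)\ge\Lambda^*+2\big(L(\widetilde H,f)-L^*\big)-2u\tau^2. \tag{13}$$

This is trivially true for rules of infinite loss.

If $(q_m,H_m)$ is a $(j-1+w)$-mixture, then so is $(q_m,\widetilde H_m)$. Apply Lemma 4.2 to the latter and use (13), recalling that $2\beta=w$. This proves (9) with

$$\Gamma=2\sum_k\rho_kd_k+2u\tau^2 .$$

By Lemma 4.3,

$$\mathbf E\big|L^*+\tau\Phi^*-\mathbf E_f(L^*+\tau\Phi^*)\big|\le C(\eta_\rho+u\tau^2).$$

The case $\tau=0$ is (7). The triangle inequality then gives $\tau\,\mathbf E|\Phi^*-\mathbf E_f\Phi^*|\le C(\eta_\rho+u\tau^2)$, and the choice $\tau=\sqrt{\eta_\rho/u}$ proves (8). ∎

## 5 The static case

### 5.1 The characteristic function

The next bound holds for each fixed $n$, and serves for both the static and the dynamic case.

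**Theorem 5.1** *Assume (1). Let $\nu$ be a probability on $\{1,\dots,n\}$, and let $c_k\in\mathbb R^3$ have $\ell^1$ norm at most $1$. For $w\in\{1,\dots,n\}$, put*

$$\xi=\sum_k\nu_k\,c_k\cdot X_k,\qquad \eta=\sum_k\nu_kd_k+\frac wn+\frac{n\log n}{w^2}.$$

*Then, for every real $t$,*

$$\mathbf E\Big|\mathbf E_fe^{\mathrm it\xi}-e^{-t^2\mathbf E_f\xi^2/2}\Big|\le C\,t^2\sqrt\eta\,\log^{3/2}\!\Big(e+\frac1\eta\Big)+C\,\frac{|t|^3}{\sqrt n}.$$

*Proof.* By (5), $\sqrt n\,\xi=\sum_{j\le n}M_j$, where

$$M_j=g_j^\circ(z_j),\qquad g_j=b_j\log f+\sum_{k\ge j}a_{j,k}G_{j,k}.$$

The coefficients are deterministic. They satisfy $|b_j|\le1$, $|a_{j,j}|\le1$, and $|a_{j,k}|\le\nu_k$ for $k>j$. We have $\mathbf E|M_j|^3\le C$, and the conditional variance of $M_j$ is $\sigma_j^2=V_f(g_j)$.

Fix $j$. Put $\rho_k=\nu_k/2$ for $k>j$, and give the remaining mass to $j$. Then $|a_{j,k}|\le2\rho_k$ for all $k\ge j$. For $\psi\in L^2(P_f)$, define

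$$\phi_f(\psi)=\frac12\,V_f\Big(b_j[\log f]_u+\sum_{k\ge j}a_{j,k}\int\psi(B,\cdot)\,(fQ)^{\otimes(k-j)}(dB)\Big)^{1/2}.$$

This function is $1$-Lipschitz, by the inequalities of Minkowski and Jensen. Put $\tilde\sigma_j=2\phi_f([\log H^*]_u)$. Without the two truncations, this would be exactly $\sigma_j$. By (3), $\mathbf E(\sigma_j-\tilde\sigma_j)^2\le Ce^{-\gamma u}$, and so

$$\mathbf E|\sigma_j^2-\tilde\sigma_j^2|\le Ce^{-\gamma u/2}.$$

Moreover $0\le\tilde\sigma_j\le3u$, and squaring is $6u$-Lipschitz on this range. Inequality (8) therefore gives

$$\mathbf E|\sigma_j^2-\mathbf E_f\sigma_j^2|\le Cu^{3/2}\Big(d_j+\sum_k\nu_kd_k+\frac{n\log n}{w^2}\Big)^{1/2}+Ce^{-\gamma u/2}.$$

Take $u=\gamma^{-1}\log(e+1/\eta)$ and average over $j$. By (6) and the concavity of the square root,

$$\frac1n\sum_{j\le n}\mathbf E|\sigma_j^2-\mathbf E_f\sigma_j^2|\le C\sqrt\eta\,\log^{3/2}(e+1/\eta). \tag{14}$$

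Now put $\theta=t/\sqrt n$, $v_j=\mathbf E_f\sigma_j^2$ and $\chi_j=\mathbf E_f\exp(\mathrm i\theta(M_1+\dots+M_j))$. Condition on $\mathcal F_{j-1}$ and expand to second order. Since $v_j^{3/2}\le\mathbf E_f|M_j|^3$,

$$|\chi_j-e^{-\theta^2v_j/2}\chi_{j-1}|\le\frac{\theta^2}2\,\mathbf E_f|\sigma_j^2-v_j|+C|\theta|^3\,\mathbf E_f|M_j|^3 .$$

The sum of the left sides bounds $|\chi_n-\exp(-\theta^2\sum_jv_j/2)|$, and $\sum_jv_j=n\,\mathbf E_f\xi^2$. Averaging over $f$ and using (14) completes the proof. ∎

### 5.2 The limiting distribution

Let $Y$ be a square integrable random element of a separable Hilbert space, with $\mathbf E_fY=0$. Given $f$, let $Y'$ be centered Gaussian with the same covariance. We measure the distance to normality by

$$\operatorname{dist}(Y)=\mathbf E\sup_\varphi\big|\mathbf E_f\varphi(Y)-\mathbf E_f\varphi(Y')\big|,$$

where $\varphi$ ranges over the $1$-Lipschitz functions bounded by $1$.

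**Theorem 5.2** *Consider any sequence of problems satisfying (1). Define $d_k$ by (6), with $w=\lceil\sqrt n\log n\rceil$. Fix $m$, and let $k_1,\dots,k_m\in\{1,\dots,n\}$ depend on $n$ in such a way that each $d_{k_i}\to0$. Then*

$$\operatorname{dist}(X_{k_1},\dots,X_{k_m})\longrightarrow0 .$$

*In particular, this holds uniformly over all $k_1,\dots,k_m$ outside the set*

$$\mathcal E_n=\{k\le n:\ d_k>1/\log n\},$$

*which has at most $C\sqrt n\log^2n$ elements.*

*Proof.* Any fixed linear form in $(X_{k_1},\dots,X_{k_m})$ can be written as $t\xi$, where $t$ is fixed and $\nu$ is the empirical measure of the $k_i$. Then $\eta\to0$, so Theorem 5.1 and Lemma 8.2 apply. The bound on $|\mathcal E_n|$ follows from (6). ∎

Call $\alpha\in(0,1)$ a *continuity point* if

$$\lim_{h\downarrow0}\ \limsup_{n\to\infty}\big(\bar\epsilon_{\lfloor(\alpha-h)n\rfloor}-\bar\epsilon_{\lfloor(\alpha+h)n\rfloor}\big)=0 .$$

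This says that there is no first-order phase transition at $\alpha$. Theorem 5.2 then applies at $k=\lceil\alpha n\rceil$. By Helly's theorem, every sequence of problems has a subsequence along which all but countably many $\alpha$ are continuity points.

No subsequence is needed if the mutual information has a limit. The mutual information between $f$ and $S_k$ is $\mathbf ER_k=\sum_{j<k}\bar\epsilon_j$, which is concave in $k$. So if $n^{-1}\mathbf ER_{\lceil\alpha n\rceil}$ converges on $(0,1)$, every differentiability point of the limit is a continuity point. For the perceptrons of Section 3.1, with dimension proportional to $n$, this limit exists by [1].

### 5.3 The order of the variance

**Proposition 5.3** *Consider a sequence of homogeneous problems satisfying (1). Let $\alpha$ be a continuity point, let $k=\lceil\alpha n\rceil$, and put $s_n=\operatorname{Var}\log p_{k-1}(z_k)$. Then $\operatorname{Var}F_k\le ks_n$. If $\liminf s_n>0$, then $\operatorname{Var}F_k$ has exact order $n$, and*

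$$\frac{F_k-\mathbf EF_k}{\sqrt{\operatorname{Var}F_k}}\ \Longrightarrow\ \mathcal N(0,1).$$

*Proof.* For a random function $g$, put $\|g\|^2=\mathbf EV_f(g)$. By (5) and homogeneity,

$$\operatorname{Var}F_k=\sum_{j\le k}\|G_{j,k}\|^2 .$$

Homogeneity also makes $\int f\log f\,dQ$ constant. Hence

$$s_n=\|\log p_{k-1}\|^2+\operatorname{Var}\epsilon_{k-1}.$$

Jensen's inequality gives $\|G_{j,k}\|\le\|\log p_{k-1}\|$, which proves the upper bound.

Next, apply (7) with $j=k$, with $\rho$ concentrated at $k$, and with $w$ as in Theorem 5.2. It gives $\mathbf E|\epsilon_{k-1}-\bar\epsilon_{k-1}|\to0$. The third moments are bounded by (3), so $\operatorname{Var}\epsilon_{k-1}\to0$.

For a fresh example $z$, the variable $G_{j,k}(z)$ is the best $L^2$ approximation of $\log p_{k-1}(z)$ by a function of $(f,S_{j-1},z)$. Comparing it with $\log p_{j-1}(z)$ and using (4), we get

$$\|G_{j,k}-\log p_{k-1}\|^2\le C(\bar\epsilon_{j-1}-\bar\epsilon_{k-1})^{1/2}.$$

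Since $\alpha$ is a continuity point, there is an $h>0$ such that $\|G_{j,k}\|^2\ge s_n/4$ for all large $n$ and all $j\in[k-hn,k]$. This proves the lower bound, and Theorem 5.2 gives the limit. ∎

**Binary classification.** Here $p_{k-1}(z_k)=1+y_kT$, where $T=\mathbf E[y_k\mid S_{k-1},x_k]$. The best prediction of $y_k$ errs with probability $\mathbf E(1-|T|)/2$.

Given $T$, the variable $\log(1+y_kT)$ has variance at least $T^2(1-T^2)$. Its mean is a continuous function of $|T|$, equal to $0$ at $0$ and to $\log2$ at $1$. So if $s_n\to0$ along a subsequence, then along a further one $|T|$ tends in probability to $0$ or to $1$.

Thus $\liminf s_n>0$ whenever the prediction error stays away from both $0$ and $1/2$. Without noise, $2^{-k}Z_k$ is the prior mass of the concepts consistent with the sample. Under the hypotheses of Proposition 5.3, this mass is therefore asymptotically log-normal.

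**Planted $r$-SAT.** Let the number of variables be proportional to $n$. Up to a deterministic factor, $Z_k$ is the number of satisfying assignments. Each of the following events has probability bounded away from zero.

- The last clause contains $r$ distinct new variables. It then removes a fraction $2^{-r}$ of the solutions.
- It contains $r-1$ distinct new variables, and one literal of a previously isolated clause on $r$ distinct variables. It then removes a fraction $2^{1-r}(2^{r-1}-1)/(2^r-1)$.

The two fractions differ, so $\liminf s_n>0$. For every $r\ge2$ and at every continuity point, the logarithm of the number of solutions is asymptotically normal, with variance of order $n$.

### 5.4 Exceptional sample sizes occur

Fix $\mu\in(0,1/2)$ and put $\kappa=1-2\mu$. For any Boolean concept, the variables $\zeta_i=\log f(z_i)$ are independent. They equal $\log(1+\kappa)$ with probability $1-\mu$, and $\log(1-\kappa)$ otherwise. Write $I=\mathbf E\zeta_1>0$ and $v=\mathbf E\zeta_1^2$.

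Let the input consist of $M=\lceil e^{nI/2}\rceil$ independent uniform signs, and let the concept be a uniformly chosen coordinate. This problem is homogeneous. The true coordinate contributes $M^{-1}\exp\sum_{i\le k}\zeta_i$ to $Z_k$. The others contribute a total of mean at most $1$, and $\mathbf E[1/Z_k]\le1$. Therefore

$$-F_k=\Big(\sum_{i\le k}\zeta_i-\log M\Big)_++O_P(1).$$

If $(k-n/2)/\sqrt n$ has a finite limit, then $-F_k/\sqrt n$ converges to the positive part of a nondegenerate Gaussian variable. This law has an atom and is not a point mass. So $\operatorname{dist}(X_k)$ stays away from zero on the whole window $|k-n/2|\le\sqrt n$. The size of $\mathcal E_n$ in Theorem 5.2 is thus optimal up to the logarithmic factor.

## 6 The dynamic case

### 6.1 The covariance

The covariances can be read from (5). For instance, for $k\le l$,

$$\operatorname{Cov}(F_k,F_l\mid f)=\sum_{j\le k}\mathbf E_f\int G_{j,k}^\circ\,G_{j,l}^\circ\,f\,dQ .$$

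The $j$-th term compares the losses, on a common test example, of two learners who share only their first $j-1$ examples.

We also need a bound on increments. In each coordinate of $\sqrt n(X_l-X_k)$, the martingale difference of index $j\le k$ is $(G_{j,k}-G_{j,l})^\circ(z_j)$. Its second moment is controlled by Jensen's inequality and (4). The other $l-k$ differences have bounded second moments. Hence

$$\mathbf E|X_l-X_k|^2\le C\Big(\frac{l-k}n+(\bar\epsilon_{k-1}-\bar\epsilon_{l-1})^{1/2}\Big). \tag{15}$$

### 6.2 The limiting process

Regard $X^{(n)}(\alpha)=X_{\lceil\alpha n\rceil}$ as a random element of $L^2((0,1];\mathbb R^3)$.

**Theorem 6.1** *For every sequence of problems satisfying (1),*

$$\operatorname{dist}(X^{(n)})\longrightarrow0.$$

*If the problems are homogeneous, the laws of $X^{(n)}$ are tight, and all their limit points are centered Gaussian.*

*Proof.* Divide $(0,1]$ into $m\le n$ equal intervals. Let $\mathsf P_m$ be the projection that averages over each of them. The falls of the mean curve on these intervals add up to at most $\bar\epsilon_0$. By (15) and Cauchy–Schwarz,

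$$\mathbf E\|X^{(n)}-\mathsf P_mX^{(n)}\|_{L^2}^2\le Cm^{-1/2}. \tag{16}$$

The conditionally Gaussian process with the same covariance satisfies the same bound. Therefore

$$\operatorname{dist}(X^{(n)})\le\operatorname{dist}(\mathsf P_mX^{(n)})+Cm^{-1/4}.$$

Any fixed linear form in $\mathsf P_mX^{(n)}$ is the integral of $X^{(n)}$ against a bounded function. It can thus be written as $t\xi$, with $t$ fixed and $\nu$ uniform on $\{1,\dots,n\}$. By (6),

$$\eta\le C\Big(\frac wn+\frac{n\log n}{w^2}\Big),$$

which tends to zero for $w=\lceil n^{2/3}\rceil$. Theorem 5.1 and Lemma 8.2 give $\operatorname{dist}(\mathsf P_mX^{(n)})\to0$. Letting $m\to\infty$ proves the first assertion.

Tightness follows from (16) and the bound $\mathbf E\|X^{(n)}\|_{L^2}^2\le C$. In the homogeneous case the conditional laws do not depend on $f$, and weak limits of centered Gaussian laws are centered Gaussian. ∎

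### 6.3 The curve itself need not be Gaussian

In [5], the error at a single time is asymptotically Gaussian. This can fail even in the absence of a first-order transition. Our example links the urns along a tree, as in the generalized random energy model [11]. We keep $\mu,\kappa,I,v$ from Section 5.4, and constants in this subsection may depend on $\mu$ and $\alpha$.

Let $N=\lfloor\sqrt n\rfloor$. Take a tree of depth $N$ in which each node of depth $l-1$ has $b_l=\lceil e^{nIl/N^2}\rceil$ children. An input consists of a uniform variable $U\in(0,1]$ and an independent uniform sign $x_a$ for each node $a$. It falls in urn $l=\lceil NU\rceil$. The target is a uniformly random path $(a_1,\dots,a_N)$, and the true label of an input in urn $l$ is $x_{a_l}$. The automorphisms of the tree make this problem homogeneous.

Let $\mathcal B$ be a two-sided Brownian motion, and let $\mathcal C$ be the almost surely unique maximizer of $\mathcal B(s)-s^2$. The law of $\mathcal C$ is Chernoff's distribution, which is symmetric and not Gaussian.

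**Proposition 6.2** *In this problem, for $0<\alpha<1$ and $k=\lceil\alpha n\rceil$, we have $\bar\epsilon_k\to I(1-\alpha)$ and*

$$n^{1/3}\big(\epsilon_k-I(1-\alpha)\big)\ \Longrightarrow\ (4\alpha vI)^{1/3}\,\mathcal C .$$

*Proof.* **The posterior.** Let $Z^{(l)}$ be the contribution to $Z_k$ of the paths that agree with the target to depth exactly $l$. Put

$$T(l)=\sum_{i\le k}\zeta_i\mathbf 1\{U_i\le l/N\}-\sum_{l'\le l}\log b_{l'},\qquad 0\le l\le N.$$

The signs at nodes off the target path are independent of the labels and of the signs on it. Averaging over them gives $\mathbf E[Z^{(l)}e^{-T(l)}]\le1$.

Now write $\zeta_i=\log(1+\kappa y_if^*(x_i))$, so that $e^{T(l)}$ is a function of the sample and of the node $a_l$. Its sum over all nodes of depth $l$ is a probability density with respect to $Q^{\otimes k}$. Since the sample has density $Z_k$, we get $\mathbf E[e^{T(l)}/Z_k]\le1$.

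By Markov's inequality, with probability $1-O(1/n)$ we have $Z^{(l)}\le n^2e^{T(l)}$ and $Z_k\ge n^{-2}e^{T(l)}$ for every $l$. On this event, the posterior gives mass at most $1/n$ to the paths whose depth of agreement lies outside

$$\mathcal L=\{l:\ T(l)\ge\max T-6\log n\}.$$

**The location of $\mathcal L$.** The errors due to rounding $b_l$ have a bounded sum. Hence $T(l)=\widetilde T(l/N)+O(1)$, where

$$\widetilde T(u)=\sum_{i\le k}\zeta_i\mathbf 1\{U_i\le u\}-\frac{nI}2\Big(u^2+\frac uN\Big).$$

Put $Y_n(s)=n^{-1/3}\big(\widetilde T(\alpha+sn^{-1/3})-\widetilde T(\alpha)\big)$. Its mean is $-Is^2/2+O(|s|n^{-1/6})$.

Its centered part is an empirical process indexed by intervals, with bounded weights. We use two standard facts about such processes [15]. The centered part converges in law, uniformly on compact sets, to $\sqrt{\alpha v}\,\mathcal B(s)$. Also, its supremum over $|s|\le h$ has second moment $O(h)$.

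Rescale $\mathcal L$ by writing $l/N=\alpha+sn^{-1/3}$. For large $h$, the rescaled set can meet $\{h\le|s|\le2h\}$ only if the centered part reaches order $h^2$ on $[-2h,2h]$. This has probability $O(h^{-3})$. Summing over dyadic $h$ shows that the endpoints of the rescaled set are uniformly integrable.

The mesh $n^{1/3}/N$ and the tolerance $n^{-1/3}\log n$ both tend to zero. So the two endpoints converge jointly to the unique maximizer of $\sqrt{\alpha v}\,\mathcal B(s)-Is^2/2$. By Brownian scaling, this maximizer has the law of $(4\alpha v/I^2)^{1/3}\mathcal C$. In particular,

$$\mathbf E\operatorname{diam}\mathcal L=o(Nn^{-1/3}). \tag{17}$$

**The error.** Let $\pi(a)$ be the posterior probability that the target passes through $a$. Put $\pi_l=\pi(a_l)$, and let $r_l=\sum_{a\ne a_l}\pi(a)^2$, where the sum is over nodes of depth $l$.

In urn $l$, the predictive density is $1+\kappa y\sum_a\pi(a)x_a$. The terms with $a\ne a_l$ have a centered sum of variance $r_l$, independent of $(y,x_{a_l})$. A Taylor expansion shows that the mean of $\log p_k$ in this urn is $\psi(\pi_l)+O(r_l)$, where

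$$\psi(t)=(1-\mu)\log(1+\kappa t)+\mu\log(1-\kappa t).$$

The function $\psi$ is smooth, with $\psi(0)=0$ and $\psi(1)=I$. Therefore

$$\epsilon_k=I\Big(1-\frac1N\sum_l\pi_l\Big)+O\Big(\frac1N\sum_l\big(\pi_l(1-\pi_l)+r_l\big)\Big).$$

Given the sample, $a_l$ has law $\pi$. So $r_l$ and $\pi_l(1-\pi_l)$ have the same conditional mean, namely $\sum_a\pi(a)^2(1-\pi(a))$.

On the event of the first step, $\sum_l\pi_l(1-\pi_l)\le\operatorname{diam}\mathcal L+N/n$. By (17), the remainder is $o(n^{-1/3})$ in $L^1$. Finally, $\sum_l\pi_l$ is the posterior mean depth of agreement, which on the same event lies within $N/n$ of $[\min\mathcal L,\max\mathcal L]$. The limit law follows. Since $\epsilon_k$ is bounded, so does the convergence of the mean. ∎

Every $\alpha\in(0,1)$ is a continuity point in this example. The curve has non-Gaussian fluctuations of order $n^{-1/3}$, while the area under it obeys Theorems 5.2 and 6.1.

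## 7 Conclusion and extensions

For logarithmic loss, the question of Boucheron and Gardy has a precise answer. Gaussian fluctuations at a single time depend on the structure of the problem. Gaussian fluctuations of the integrated curve and of the marginal likelihood need only independent examples, a correct prior and condition (1).

We have not computed limiting covariances, which need not exist in this generality. For a given model, Section 6.1 reduces this computation to a first-order question about two learners with overlapping samples.

We also leave open which laws can occur at exceptional sample sizes, and when the convergence holds in the uniform topology. Another question is whether other smooth losses behave like the logarithmic one. A mismatched prior would require a new idea, since our proof rests on the optimality property (2).

## 8 Appendix

### 8.1 A second moment bound

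**Lemma 8.1** *Suppose that $\mathbf Ee^{-\Delta}\le1$ and $\mathbf Ee^{\gamma\Delta/2}\le K$. Then, for every threshold $a\ge0$,*

$$\mathbf E\Delta^2\le(2+a)\,\mathbf E\Delta+Ce^{-\gamma a/4}.$$

*In particular, $\mathbf E\Delta^2\le C(\mathbf E\Delta)^{1/2}$.*

*Proof.* We have $e^{-x}-1+x\ge x^2/2$ for $x\le0$. For $x\ge0$, the bound $e^{-x}\ge(2-x)/(2+x)$ gives $e^{-x}-1+x\ge x^2/(2+x)$. Hence

$$\mathbf E[\Delta^2;\Delta\le a]\le(2+a)\,\mathbf E(e^{-\Delta}-1+\Delta)\le(2+a)\,\mathbf E\Delta .$$

On $\{\Delta>a\}$, use $\Delta^2\le Ce^{\gamma\Delta/2}e^{-\gamma a/4}$.

For the last assertion, Jensen's inequality gives $0\le\mathbf E\Delta\le C$. Take $a=(\mathbf E\Delta)^{-1/2}$, or let $a\to\infty$ if $\mathbf E\Delta=0$. ∎

### 8.2 From characteristic functions to laws

**Lemma 8.2** *Let $Y_n\in\mathbb R^m$ satisfy $\mathbf E_fY_n=0$ and $\sup_n\mathbf E|Y_n|^2<\infty$. Suppose that, for each $t\in\mathbb R^m$,*

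$$e_n(t):=\mathbf E\Big|\mathbf E_fe^{\mathrm it\cdot Y_n}-e^{-\mathbf E_f(t\cdot Y_n)^2/2}\Big|\longrightarrow0.$$

*Then $\operatorname{dist}(Y_n)\to0$.*

*Proof.* Convolve the two conditional laws with $\mathcal N(0,\theta^2\mathrm{Id})$, where $0<\theta\le1$. This changes their distance by at most $2\theta\sqrt m$.

By Fourier inversion, the mean uniform distance between the smoothed densities is at most $\int e_n(t)e^{-\theta^2|t|^2/2}dt$. This tends to zero by dominated convergence. Both smoothed laws have mean mass $O(r^{-2})$ outside the ball of radius $r$. Let $n\to\infty$, then $r\to\infty$, and then $\theta\to0$. ∎
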